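# The Cost of Sequential Ranking in Universal Context Modeling

Claude

*Autonomous unpublished manuscript*

*universal coding, ranking, prediction, tree sources, model cost, total correlation*

Contexts whose distributions differ only by a permutation of the alphabet can share their statistics, if each symbol is replaced by its frequency rank in its own context. Learning the ranks is known to add a bounded amount to the expected code length. The known bound depends on the source, however, and grows without limit when two probabilities approach each other. A permutation of $\alpha$ symbols, on the other hand, can always be described in $\ln\alpha!$ nats. How does the cost of ranking compare with this description, and how much dependence does ranking leave in the data?

We show that the worst-case cost is $(2+o(1))\ln\alpha!$ per context when the ranks are encoded with their limiting distribution. We then show that the factor two can be removed without changing the ranker: the total correlation of the entire infinite sequence of ranks is $O(\alpha\sqrt{\ln\alpha})$, and no sequential ranker achieves a smaller order. Consequently, a coder that also uses the number of visits to the context pays at most $(1+o(1))\ln\alpha!$. The results yield redundancy bounds that hold at every length, uniformly over tree sources of a given depth.

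## 1 Introduction

Practical lossless compressors seldom encode their input directly. They first guess the next symbol, and then encode how good the guess was. Weinberger and Seroussi [1] explained why this helps even when the encoder is universal. Their *P-Context* algorithm keeps the symbols of each long context sorted by frequency, and encodes the position of the next symbol in this list. Contexts with the same sorted probability vector can then be merged. For a tree source with positive conditional probabilities over $\alpha$ symbols, the expected redundancy on $n$ symbols is at most $\frac12k'(\alpha-1)\ln n+O(1)$, where $k'$ is the number of leaves left after merging.

The price of ranking is contained in the $O(1)$ term. It is paid once in every ranking context, and these may be far more numerous than the $k'$ leaves. The analysis in [1], like that of binary prediction in [2], controls this price by counting the times at which the list is out of order. That count is unbounded as two probabilities come together, so it does not show whether ranking is an economical way to learn a permutation. This leads to the two questions of this paper. How much does ranking cost, compared with a description of the permutation? And, since prediction is commonly credited with decorrelating the data, how much dependence is left in the ranks?

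Consider one context, whose sorted probability vector $p$ is known but whose assignment of probabilities to symbols is not. Let $R(p)$ be the total expected excess code length, over infinite time, when the ranks are encoded with $p$ and new symbols are handled as in [1]. Let $\mathrm{TC}(p)$ be the total correlation [3] of the infinite sequence of ranks when the assignment is random. In simplified form, our main theorems state that

$$\sup_p R(p)=(2+o(1))\ln\alpha!\,,\qquad\qquad \sup_p \mathrm{TC}(p)=\Theta\big(\alpha\sqrt{\ln\alpha}\big). \tag{1}$$

The excess length of a coder that uses the correct marginal distribution of each rank is exactly the entropy of the assignment plus $\mathrm{TC}(p)$. Thus, to first order, nothing is lost by reducing the counts to their order. The factor two comes from encoding a young context with the statistics of an old one. It does not arise for geometric distributions, the usual model for prediction errors, for which we compute $R(p)$ exactly.

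Three other lines of work are related. In list processing, sorting by frequency is the counter scheme. Hofri and Shachnai proved it optimal and bounded its convergence for the linear search cost [4, 5]. Ranking is also maximum likelihood prediction over a class of up to $\alpha!$ sources. Poland and Hutter [6] showed that, for general finite classes, the cumulative loss of such predictors can be linear in the size of the class, and asked when it is instead logarithmic. By (1), permutation classes are of the second kind, with sharp constant two. Finally, estimators that know $p$ up to a permutation are the benchmarks of competitive distribution estimation [7, 8, 9]. These estimators see the counts, and not just their order. The guarantee in [8], of order $\min\{n^{-2/3},\alpha/n\}$ up to logarithmic factors, concerns one sample size and is not summable over $n$. We know of no earlier source-independent bound on either quantity in (1).

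Our upper bound on $R$ compares the ranker with a sample from the posterior, the device behind the factor two of Cover and Hart [10]. The bound on $\mathrm{TC}$ uses the relation between information and estimation for Poisson observations [11, 12] and an inequality of Scarf [13]. Its main new ingredient is a telescoping identity, which sums the fluctuations of the ranking over all time scales at once.

Section 2 defines the sources and the codes. Section 3 develops the properties of sequential ranking that we need. Section 4 proves the main theorems and applies them to tree sources. The proof of one key lemma is deferred to the Appendix.

## 2 Tree Models and Ranking Codes

Let $A$ be an alphabet of $\alpha\ge2$ symbols. Code lengths are ideal and measured in nats. The letter $C$ denotes absolute constants, not always the same, and $x_+=\max\{x,0\}$.

In a *tree source* of depth at most $m$, the distribution $p(\cdot|w)$ of the next symbol depends only on the string $w\in A^m$ of the last $m$ symbols, most recent first. The initial context is fixed. The $K=\alpha^m$ strings $w$ are the *ranking contexts*, and $p(w)$ denotes the vector $p(\cdot|w)$ sorted in non-increasing order. The *permutation-minimal tree* $T'$ of [1] is the smallest complete $\alpha$-ary tree such that $p(w)$ depends only on the leaf that is a prefix of $w$. It has $k'$ leaves.

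The symbols emitted in one ranking context are independent and identically distributed, so we first study a single context. Fix a probability vector $p$ with $p_1\ge\dots\ge p_\alpha\ge0$, whose distinct values have multiplicities $\nu_1,\dots,\nu_d$. Define

$$\Lambda(p)=\ln\frac{\alpha!}{\nu_1!\cdots\nu_d!}\le\ln\alpha!\,,\qquad \sigma(p)=\sum_{i=1}^d\sqrt{\nu_i}\le\alpha .$$

A *labeling* $\lambda=(\lambda_a)_{a\in A}$ is one of the $e^{\Lambda(p)}$ rearrangements of $p$. We draw $\lambda$ uniformly, and then draw $x_1,x_2,\dots$ independently from $\lambda$.

After $x^t=x_1\cdots x_t$, let $n_a$ be the count of $a$, and let $\beta$ be the number of *seen* symbols, those with $n_a>0$. The *frequency ranker* lists the symbols as $A_1,\dots,A_\alpha$ by non-increasing count. Ties among seen symbols are broken by order of first occurrence, and unseen symbols are listed alphabetically. We write $r(a)$ for the position of $a$, and call $y_{t+1}=r(x_{t+1})$ the *index* of the next symbol.

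A distribution $q$ on the indices defines the probability assignment

$$Q_q(a|x^t)=\begin{cases}q_{r(a)}, & a\text{ seen},\\[2pt] \bar q_\beta/(\alpha-\beta), & a\text{ unseen},\end{cases}\qquad\quad \bar q_\beta=\sum_{r>\beta}q_r . \tag{2}$$

Spreading the remaining mass over the unseen symbols follows [1, eq. (64)]. The *cost of ranking* is

$$R(p)=\sum_{t\ge0}E\,D\big(\lambda\,\|\,Q_p(\cdot|x^t)\big). \tag{3}$$

Since (2) commutes with relabeling, each term has the same value for every fixed labeling.

Let $c^{(t)}_r=E\lambda_{A_r}$, so that $c^{(t)}$ is the distribution of $y_{t+1}$. The *calibrated cost of ranking* is

$$R^*(p)=\sum_{t\ge0}\big[H(c^{(t)})-H(p)\big]. \tag{4}$$

This is the least excess length of an index code that depends only on the *age* $t$ of the context. It is achievable for every fixed labeling, because

$$E\,D\big(\lambda\,\|\,Q_{c^{(t)}}(\cdot|x^t)\big)\le H(c^{(t)})-H(p). \tag{5}$$

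Indeed, the left side does not depend on the labeling. Under a random labeling the unseen symbols are equally likely given $x^t$, so averaging their coding probabilities cannot increase the expected length.

We write divergences as sums of the non-negative, convex, homogeneous function $\phi(x,y)=x\ln(x/y)-x+y$. For bounded $X\ge0$ it satisfies

$$E\phi(X,y)=E\phi(X,EX)+\phi(EX,y). \tag{6}$$

Let $E_t$ and $P_t$ denote conditioning on $x^t$, and put $\mu_a=E_t\lambda_a$ and $I_{t,a}=E_t\phi(\lambda_a,\mu_a)$. The infinite sequence determines $\lambda$ almost surely, so the chain rule gives

$$\sum_{t\ge0}E\sum_a I_{t,a}=\lim_{n\to\infty}I(\lambda;x^n)=\Lambda(p). \tag{7}$$

Thus $\Lambda(p)$ is the cost of the mixture over all labelings, and by (6) no code has a smaller average cost.

The map $x^n\mapsto y^n$ is a bijection, so $H(y^n)=nH(p)+I(\lambda;x^n)$. Therefore

$$\mathrm{TC}(p)\triangleq\lim_{n\to\infty}\Big[\sum_{t=1}^nH(y_t)-H(y^n)\Big]=R^*(p)-\Lambda(p). \tag{8}$$

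By comparison, the total correlation of $x^n$ itself grows linearly in $n$ unless $p$ is uniform.

It will be convenient to emit the symbols at the points of a unit-rate Poisson process. Each prefix then lasts for a time of mean one, independent of the symbols. Hence a sum over $t$ of expectations of a non-negative function of $x^t$ equals the corresponding integral over the *Poisson time* $\tau$. Given $\lambda$, the counts at time $\tau$ are independent Poisson variables with means $\lambda_a\tau$.

## 3 Sequential Ranking under a Random Labeling

We begin with the fact underlying the optimality of the counter scheme (cf. [4]).

**Lemma 1.** *For every $s$, the probability $P_t(\lambda_{A_r}>s)$ is non-increasing in $r$.*

**Proof.** Suppose that $n_a\ge n_b$. Exchanging $\lambda_a$ and $\lambda_b$ maps the labelings with $\lambda_a\le s<\lambda_b$ onto those with $\lambda_b\le s<\lambda_a$, and does not decrease the likelihood of $x^t$. □

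In particular, $\mu_{A_r}$ and $c^{(t)}_r$ are non-increasing in $r$. Now consider any other *sequential ranker*, that is, any rule that orders $A$ as a function of $x^t$. Any $k$ of its indices have total probability at most $E\sum_{r\le k}\mu_{A_r}$. Its index distribution is therefore majorized by $c^{(t)}$, and has at least the same entropy. Since $H(y^n)$ does not depend on the ranker, frequency ranking minimizes the total correlation. By the rearrangement inequality, it also minimizes (3) among the rankers that list unseen symbols last. Our lower bounds thus apply to these other rankers as well.

For squared error, a sample from the posterior has exactly twice the risk of the posterior mean. For $\phi$ the corresponding ratio is unbounded, so we split off a part of $\phi$ for which the factor two survives. For $0\le y\le x$,

$$\phi(y,x)=\iint_{y<u<s<x}\frac{du\,ds}{s},\qquad \phi(x,y)=\iint_{y<u<s<x}\frac{du\,ds}{u}.$$

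Hence $\phi=\ell+\psi$ for all arguments, where

$$\ell(x,y)=\phi(\min\{x,y\},\max\{x,y\})\le|x-y|,\qquad \psi(x,y)=\iint_{y<u<s<x}\Big(\frac1u-\frac1s\Big)du\,ds . \tag{9}$$

**Lemma 2.** *If $X$ and $X'$ are independent copies of a bounded non-negative variable, then $E\ell(X,X')\le2E\phi(X,EX)$.*

**Proof.** Let $\mu=EX$ and $f(s)=P(X>s)\,E(s-X)_+$. Let $g(s)=E(s-X)_+$ for $s\le\mu$, and $g(s)=E(X-s)_+$ for $s>\mu$. Then

$$E\ell(X,X')=2\int_0^\infty f(s)\frac{ds}s,\qquad E\phi(X,\mu)=\int_0^\infty g(s)\frac{ds}s,\qquad \int_0^\infty f=\int_0^\infty g=\frac{\operatorname{Var}X}2 .$$

We claim that $\int_0^z(g-f)\ge0$ for every $z$. For $z\le\mu$ the integrand is non-negative. For $z>\mu$ we have $E(s-X)_+\ge s-z$, so

$$\int_z^\infty f\ \ge\int_z^\infty(s-z)P(X>s)\,ds=\tfrac12E(X-z)_+^2=\int_z^\infty g ,$$

and the claim follows from the equality of the total integrals. Multiplying the claim by $z^{-2}$ and integrating over $z$ completes the proof. □

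**Lemma 3.** *Let $\lambda'$ be a conditionally independent copy of $\lambda$ given $x^t$. Then*
$$\sum_aE_t\,\ell(\lambda_a,p_{r(a)})\le\sum_aE_t\,\ell(\lambda_a,\lambda'_a).$$

**Proof.** For a fixed rearrangement $v$ of $p$,

$$\sum_aE_t\,\ell(\lambda_a,v_a)=\iint_{0<u<s}\Big[\sum_{a:\,v_a<u}P_t(\lambda_a>s)+\sum_{a:\,v_a>s}P_t(\lambda_a\le u)\Big]\frac{du\,ds}s .$$

The number of terms in each inner sum does not depend on $v$. By Lemma 1, both sums are minimized by $v_a=p_{r(a)}$. Now average over $v=\lambda'$. □

The remainder $\psi$ vanishes to third order on the diagonal. This makes its total contribution linear in $\alpha$.

**Lemma 4.** $\displaystyle\sum_{t\ge0}E\sum_{a\text{ seen}}\psi(\lambda_a,p_{r(a)})\le C\alpha$.

**Proof.** We fix the labeling and use Poisson time. Let $0<u<s$ and $y=u^{1/3}s^{2/3}$. We first show that

$$\#\{a\text{ seen}:p_{r(a)}<u,\ \lambda_a>s\}\le\#\{a:\lambda_a>s,\ 1\le n_a<\tau y\}+\#\{b:\lambda_b<u,\ n_b\ge\tau y\}. \tag{10}$$

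If every symbol counted on the left has $n_a<\tau y$, the first term suffices. Otherwise, let $k=\#\{r:p_r\ge u\}$. The symbols counted on the left have probability at least $u$ and rank greater than $k$. At least as many symbols $b$ with $\lambda_b<u$ must then have rank at most $k$. They all precede a symbol whose count is at least $\tau y$, so the second term suffices.

Next, let $N_\tau$ be a Poisson process of rate $\theta>0$. Let $W(\theta,y)$ be the expected time during which $N_\tau\ge1$ and $y$ lies weakly between $\theta$ and $N_\tau/\tau$. With $\delta=|\theta-y|$, we claim that

$$W(\theta,y)\le C\min\{\theta,y\}/\delta^2 . \tag{11}$$

The fourth central moment of $N_\tau$ is $\theta\tau+3\theta^2\tau^2$. By Markov's inequality, the times after $\tau_0$ contribute at most

$$\frac{\theta}{2\tau_0^2\delta^4}+\frac{3\theta^2}{\tau_0\delta^4}.$$

If $\theta/2\le y\le2\theta$, take $\tau_0=\theta/\delta^2$ and bound the earlier contribution by $\tau_0$. Otherwise take $\tau_0=1/y$. The earlier contribution is then zero if $y<\theta/2$, and at most $\int_0^{1/y}\theta\tau\,d\tau$ if $y>2\theta$. Each case gives (11).

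By (9) and (10), the sum in the lemma is at most the sum, over the symbols with $\theta=\lambda_a>0$, of

$$\iint_{u<s,\ \theta\notin[u,s]}\Big(\frac1u-\frac1s\Big)W(\theta,u^{1/3}s^{2/3})\,du\,ds .$$

Substitute $s=\theta v$ and $u=\theta vz^3$. By (11), this integral is at most

$$C\int_0^1\frac{1-z^3}{z}\Big[\int_0^1\frac{z\,dv}{(1-vz)^2}+\int_{z^{-3}}^\infty\frac{dv}{(vz-1)^2}\Big]dz=C\int_0^1\Big[\frac{1-z^3}{1-z}+\frac{1-z^3}{1-z^2}\Big]dz ,$$

which is a finite constant independent of $\theta$. □

The assignment $Q_p$ reserves the mass $\bar p_\beta$ for the unseen symbols. Their true mass $U_t=\sum_{a\text{ unseen}}\lambda_a$ is at least as large. The next lemma bounds the cost of this underestimate.

**Lemma 5.** *We have $\sum_{t\ge0}EU_t\le\alpha$ and $\sum_{t\ge0}E\phi(U_t,\bar p_\beta)\le\alpha$.*

**Proof.** The first sum is the expected number of first occurrences. For the second, note that $\phi(U,\bar p_\beta)\le U\ln(U/\bar p_\beta)$, and that a set of unseen symbols of mass $U>0$ persists for $1/U$ steps on average. Once $U=0$ we also have $\bar p_\beta=0$, and the terms vanish.

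For a list $S$ of positive weights $v_1\ge\dots\ge v_j$, let $z_l=\sum_{i\ge l}v_i$ and $F(S)=\sum_{l\le j}\ln z_l$. Remove the weights one at a time, with probabilities proportional to their sizes. Let $\Phi(S)$ be the expected sum of the logarithms of the total weight present before each removal. The second sum in the lemma is at most $\Phi(S)-F(S)$, where $S$ lists the positive entries of $p$. It therefore suffices to prove $\Phi(S)\le F(S)+|S|$.

For each $i$,

$$\ln z_1+F(S\setminus v_i)-F(S)=\sum_{l<i}\ln\frac{z_l-v_i}{z_{l+1}}\le\sum_{l<i}\frac{v_l}{z_{l+1}} .$$

The average of the right side with weights $v_i/z_1$ is $\sum_{l<j}v_l/z_1\le1$. Since $\Phi(S)=\ln z_1+\sum_i(v_i/z_1)\Phi(S\setminus v_i)$, the claim follows by induction on $|S|$. □

Both lower bounds come from one family of sources, in which the symbols emerge one at a time from a nearly uniform background. Geometrically accumulating parameters were used for a related purpose in [6].

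**Lemma 6.** *Let $p^\epsilon_i$ be proportional to $1+\epsilon^i$, for $1\le i\le\alpha$. Then, as $\alpha\to\infty$,*

$$\liminf_{\epsilon\downarrow0}R(p^\epsilon)\ge2\ln\alpha!-\alpha\ln\ln\alpha-O(\alpha),$$

$$\liminf_{\epsilon\downarrow0}R^*(p^\epsilon)\ge\ln\alpha!+\big(\sqrt{2/\pi}-o(1)\big)\,\alpha\sqrt{\ln\alpha}.$$

**Proof.** Name the symbols by their true ranks. Fix $\alpha$, an integer $j$ with $2\le j\le\alpha$, and $x>0$. Put $i=\alpha-j+1$ and $t=\lfloor\alpha x\epsilon^{-2i}\rfloor$, and let $\epsilon\to0$.

By Hoeffding's inequality, symbols $1,\dots,i-1$ hold their true ranks, except with probability exponentially small in $\epsilon^{-2}$. By the multinomial central limit theorem, the counts of symbols $i,\dots,\alpha$, divided by $\sqrt{t/\alpha}$, converge up to a common shift to $(\sqrt x+\xi_1,\xi_2,\dots,\xi_j)$. Here the $\xi_l$ are independent standard normal variables. Let $\pi_r(x)$ be the probability that the first coordinate is the $r$-th largest.

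Symbol $i$ exceeds each later symbol in probability by $(1+o(1))\epsilon^i/\alpha$, while the later symbols differ from each other by $o(\epsilon^i)$. Consequently,

$$c^{(t)}_{i-1+r}=p^\epsilon_\alpha+(\pi_r(x)+o(1))\,\epsilon^i/\alpha ,$$

and $\pi_r$ is non-increasing in $r$ by Lemma 1.

Near $u=v=1/\alpha$ we have $\phi(u,v)\sim\alpha(u-v)^2/2$. With probability tending to one, all symbols have been seen. If symbol $i$ is not in position $i$, both it and the symbol in its place contribute to (3). So term $t$ of (3) is at least $(\epsilon^{2i}/\alpha)(1-\pi_1-o(1))$. Term $t$ of (4) equals $\sum_rE\phi(\lambda_{A_r},c_r^{(t)})$, which is at least $(\epsilon^{2i}/2\alpha)(1-\sum_r\pi_r^2-o(1))$.

For $x$ in a compact subset of $(0,\infty)$ and small $\epsilon$, different values of $j$ give disjoint ranges of $t$. Fatou's lemma yields

$$\liminf_{\epsilon\downarrow0}R\ge\sum_{j=2}^\alpha\int_0^\infty(1-\pi_1)\,dx,\qquad\liminf_{\epsilon\downarrow0}R^*\ge\sum_{j=2}^\alpha\frac12\int_0^\infty\Big(1-\sum_r\pi_r^2\Big)dx . \tag{12}$$

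For $j\ge3$, let $M_1\ge M_2$ be the two largest of $\xi_2,\dots,\xi_j$. Put $D_l=(M_l-\xi_1)_+$, and let $D_1'$ be an independent copy of $D_1$. Then

$$\int_0^\infty(1-\pi_1)=ED_1^2,\qquad\int_0^\infty(1-\pi_1^2)=E\max\{D_1,D_1'\}^2,\qquad\int_0^\infty\pi_2=ED_1^2-ED_2^2 .$$

Let $b=\sqrt{2\ln j}$. The classical estimates for normal extremes [14, §28.6] state that $EM_l=b-(\ln\ln j+O(1))/(2b)$ and $\operatorname{Var}M_l\to0$, for $l=1,2$. Thus $ED_1^2\ge(EM_1)^2=2\ln j-\ln\ln j-O(1)$, which gives the first claim.

The same estimates show that $D_l-(b-\xi_1)\to0$ in mean square. The maximum of two independent standard normal variables has mean $1/\sqrt\pi$. Hence $ED_l^2=b^2+o(b)$ and $E\max\{D_1,D_1'\}^2=b^2+2b/\sqrt\pi+o(b)$. Since $\sum_{r\ge2}\pi_r^2\le\pi_2$, term $j$ of the second sum in (12) is at least $\ln j+b/\sqrt\pi-o(b)$. Summing over $j$ gives the second claim. □

## 4 The Cost of Ranking

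**Theorem 1.** *For every probability vector $p$,*

$$\Lambda(p)\le R(p)\le2\Lambda(p)+C\alpha . \tag{13}$$

*Moreover, $\sup_pR(p)\ge2\ln\alpha!-\alpha\ln\ln\alpha-O(\alpha)$. In particular, $\sup_pR(p)=(2+o(1))\ln\alpha!$.*

**Proof.** The left inequality in (13) follows from (6) and (7). The bound on the supremum follows from Lemma 6.

For the right inequality, condition on $x^t$ and apply Lemma 3. Drop the unseen symbols from its left side. On its right side, use Lemma 2 for the seen symbols and $\ell(x,y)\le x+y$ for the unseen ones. This gives

$$\sum_{a\text{ seen}}E_t\,\ell(\lambda_a,p_{r(a)})\le2\sum_{a\text{ seen}}I_{t,a}+2E_tU_t .$$

All unseen symbols have the same $\mu_a$. By (6), homogeneity and convexity,

$$\sum_{a\text{ unseen}}E_t\,\phi\Big(\lambda_a,\frac{\bar p_\beta}{\alpha-\beta}\Big)=\sum_{a\text{ unseen}}I_{t,a}+\phi(E_tU_t,\bar p_\beta)\le\sum_{a\text{ unseen}}I_{t,a}+E_t\phi(U_t,\bar p_\beta).$$

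Since $\phi=\ell+\psi$, we obtain

$$E_tD\big(\lambda\|Q_p(\cdot|x^t)\big)\le2\sum_aI_{t,a}+E_t\Big[2U_t+\phi(U_t,\bar p_\beta)+\sum_{a\text{ seen}}\psi(\lambda_a,p_{r(a)})\Big].$$

Take expectations, sum over $t$, and apply (7) and Lemmas 4 and 5. □

For geometric distributions, the cost is close to the lower end of (13), whatever the ratio.

**Proposition 1.** *Let $p_r$ be proportional to $e^{-\kappa r}$ with $\kappa>0$, and let $g(x)=\kappa/(e^{\kappa x}-1)$. Then*

$$R(p)=\ln\alpha!+\sum_{r=1}^\alpha\Big[\sum_{l=1}^{r-1}g(l)-\int_1^rg(x)\,dx\Big]\le\ln\alpha!+\alpha .$$

**Proof.** Name the symbols by their true ranks. The excess lengths of the $\alpha$ first occurrences add up to

$$\ln\alpha!+\sum_r\ln\frac{p_r}{\bar p_{r-1}}=\ln\alpha!-\sum_r\int_1^rg(x)\,dx .$$

Any other occurrence of a symbol $a$ has excess length $\kappa(r(a)-a)$. This is a sum over pairs $i<l$: while $l$ is ahead of $i$, a repeated occurrence of $i$ contributes $\kappa$, and a repeated occurrence of $l$ contributes $-\kappa$.

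Fix a pair, and put $u=p_i/(p_i+p_l)$ and $v=1-u$. Along the occurrences of the pair, $n_i-n_l$ is a random walk. Its expected number of visits to $-k$ is $(v/u)^k/(u-v)$, for $k\ge0$. It therefore spends $v/(u-v)^2$ steps below zero and returns to zero $2v/(u-v)$ times, on average. At each return, $l$ is ahead with probability $1/2$.

Each step with $l$ ahead contributes $\kappa(u-v)$ on average. We must subtract $\kappa v$, because the first occurrence of $i$ has been counted whenever $l$ occurs first. The pair thus contributes $\kappa v/(u-v)=g(l-i)$, which proves the formula. Since $g$ is positive and decreasing, each bracket is at most $g(1)\le1$. □

For $\alpha=2$, this cost tends to one nat as the two probabilities merge, although the expected number of misrankings diverges.

We turn to the second question.

**Theorem 2.** *For every probability vector $p$,*

$$\mathrm{TC}(p)=R^*(p)-\Lambda(p)\le C\,\sigma(p)\sqrt{\ln\alpha}\le C\alpha\sqrt{\ln\alpha}. \tag{14}$$

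*Moreover, there are vectors $p$ for which the indices of every sequential ranker have total correlation at least $(\sqrt{2/\pi}-o(1))\,\alpha\sqrt{\ln\alpha}$.*

The upper bound rests on the following lemma, proved in Appendix A. It compares a coder that knows only the rank of each symbol with an estimator that knows only its count.

**Lemma 7.** $R^*(p)\le\sum_i\nu_i\ln(\alpha/\nu_i)+C\sigma(p)\sqrt{\ln\alpha}$.

**Proof of Theorem 2.** From $\alpha!\ge(\alpha/e)^\alpha$ and $\nu!\le e\sqrt\nu\,(\nu/e)^\nu$ we get

$$\sum_i\nu_i\ln\frac\alpha{\nu_i}-\Lambda(p)\le\sum_i\big(1+\ln\sqrt{\nu_i}\big)\le\sigma(p).$$

Together with (8) and Lemma 7, this proves (14). The lower bound follows from Lemma 6, since $\Lambda(p^\epsilon)=\ln\alpha!$, and from the discussion after Lemma 1. □

We now apply these results to unknown tree sources. We combine ranking with context-tree weighting [15], a possibility mentioned in [1], in place of the context selection rule of P-Context. Fix an integer $t_0\ge0$, and let $\omega$ be the Dirichlet$(\frac12,\dots,\frac12)$ distribution.

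**Step 1.** Run a frequency ranker in each ranking context. The *class* of a symbol is the number of earlier visits to its ranking context, truncated at $t_0$.

**Step 2.** For each node $s$ of depth at most $m$ and each class $i$, form $P_e(s,i)=\int\prod Q_q\,d\omega(q)$. The product runs over the symbols of class $i$ emitted in context $s$, and each factor (2) is evaluated in the ranking context of its symbol. Put $P_e(s)=\prod_iP_e(s,i)$.

**Step 3.** Put $\tilde P(s)=P_e(s)$ at depth $m$, and $\tilde P(s)=\frac12P_e(s)+\frac12\prod_{b\in A}\tilde P(sb)$ at smaller depths. The code length is $L(x^n)=-\ln\tilde P(\text{root})$.

This is a mixture of sequential probability assignments. Under $\omega$, the ratios $h_r=q_r/\bar q_{r-1}$, $r<\alpha$, are independent beta variables. Each factor (2) is proportional to a monomial in the $h_r$ and $1-h_r$. The code can therefore be updated with $O(m\alpha)$ arithmetic operations per symbol, for $m\ge1$.

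Let $R_{t_0}(p)$ be the sum of the terms $t<t_0$ of (4) and the terms $t\ge t_0$ of (3). Then $R_0=R$. Since $R$ is finite, $R_{t_0}(p)\to R^*(p)$ as $t_0\to\infty$.

**Theorem 3.** *Let $T$ be any tree source of depth at most $m$.*

*(a) For every $n\ge1$,*

$$EL(x^n)-H(x^n)\le\frac{k'(\alpha-1)}2(\ln n+t_0\ln K)+k'(t_0+1)\ln(4\alpha)+\sum_{w\in A^m}R_{t_0}(p(w)).$$

*For $t_0=0$, the last sum is at most $K(2\ln\alpha!+C\alpha)$.*

*(b) Suppose that all conditional probabilities are positive. Then the redundancy of any code, averaged over independent random labelings of the $K$ contexts, is at least $\sum_w\Lambda(p(w))-o(1)$ as $n\to\infty$.*

*(c) Suppose also that each $p(w)$ has distinct entries, and take $t_0=0$. Let $L'=-\sum_s\ln P_e(s)$, summed over the leaves of $T'$. Let $L^\circ$ be the code length of the same Dirichlet mixtures applied to the true ranks of the symbols. Then $E(L'-L^\circ)\to\sum_wR(p(w))$.*

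Part (a) needs neither ergodicity nor positivity. Part (c) shows that $R$ is exactly what an adaptive coder with shared statistics pays for not knowing the permutations.

**Proof.** (a) We use the standard bound for the Krichevsky–Trofimov mixture [16, 17]. For every distribution $q^\circ$ and every sequence of $N\ge1$ indices,

$$\int\prod_{t=1}^Nq_{y_t}\,d\omega(q)\ge\alpha^{-1}N^{-(\alpha-1)/2}\prod_{t=1}^Nq^\circ_{y_t}.$$

A product of $N$ factors (2) is a non-negative combination of such monomials, so it obeys the same bound. At each leaf of $T'$, apply the bound with $q^\circ=c^{(i)}$ and $N\le K$ for the classes $i<t_0$. For class $t_0$, apply it with $q^\circ=p(w)$ and $N\le n$. Step 3 gives $T'$ a weight of at least $4^{-k'}$. This accounts for the first two terms.

It remains to bound the excess length of the assignment (2) with these fixed vectors. Generate the source by giving each $w$ its own infinite independent sample from $p(\cdot|w)$. Given the past, the expected excess at one step is a divergence, determined by $w$ and the part of its sample already read. These divergences are non-negative, and each pair of a context and an age occurs at most once. Summing over all such pairs and using (3) and (5) gives the last term.

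(b) The average redundancy is at least the mutual information between the labelings and $x^n$. Every context recurs, so this information tends to $\sum_w\Lambda(p(w))$.

(c) Call a time *exceptional* if its symbol is new in its ranking context, or has an index different from its true rank. By Hoeffding's inequality in each context's sample, the total number $J$ of exceptional times has $EJ^2<\infty$.

At all other times the two mixtures have identical factors. Hence $L'-L^\circ$ is the logarithm of a ratio of two integrals of the exceptional factors, taken against the Dirichlet posteriors formed from the other times. These posteriors concentrate almost surely at the true vectors. Thus $L'-L^\circ$ converges almost surely to the total excess length of the assignments $Q_{p(w)}$, whose mean is $\sum_wR(p(w))$.

To pass to expectations, let $N_{\min}$ be the least non-exceptional count of an index at a leaf. Both integrals lie between $\gamma_n^J$ and $1$, where $\gamma_n=(N_{\min}+\frac12)/(n+\frac\alpha2)$. So $|L'-L^\circ|\le J\ln(1/\gamma_n)$. By Chebyshev's inequality for the chain and Markov's inequality for $J$, the quantity $\gamma_n$ exceeds a positive constant outside an event of probability $O(1/n)$. That event contributes $O(n^{-1/2}\ln n)$ by the Cauchy–Schwarz inequality, and dominated convergence applies on its complement. □

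We have not determined the best constant in (14), nor whether the term $\alpha\ln\ln\alpha$ in Theorem 1 is necessary. Also, the convergence of $R_{t_0}$ to $R^*$ is not uniform in $p$, so the choice of $t_0$ that removes the factor two in Theorem 3 depends on the source.

## A Appendix: Proof of Lemma 7

We work in Poisson time and name the symbols by their true ranks, so that symbol $a$ has probability $p_a$. Let $c_r(\tau)=Ep_{A_r}$. The vector $c(\tau)$ is a Poisson mixture of the vectors $c^{(t)}$, and each Poisson weight integrates to one over $\tau$. By concavity of the entropy,

$$R^*(p)\le\int_0^\infty\big[H(c(\tau))-H(p)\big]\,d\tau . \tag{A.1}$$

**The count-based estimator.** For $j\ge0$, with $0^0=1$, define

$$F_j=\sum_ap_a^je^{-p_a\tau},\qquad f_j=\frac{\tau^jF_j}{j!},\qquad\eta_j=\frac{F_{j+1}}{F_j}.$$

Thus $f_j$ is the expected number of symbols with count $j$, and $f_j\eta_j$ is their expected total probability. The estimator $\eta_j$ is the separable oracle of [8]. By the Cauchy–Schwarz inequality, it is non-decreasing in $j$.

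Let $P_{aj}=P(n_a=j)$ and $\mathcal I(\tau)=\sum_{a,j}P_{aj}\ln(\alpha P_{aj}/f_j)$. This is $\alpha$ times the mutual information between the probability and the count of a uniformly chosen symbol. Therefore $0\le\mathcal I\le\sum_i\nu_i\ln(\alpha/\nu_i)$. Using $\partial_\tau P_{aj}=p_a(P_{a,j-1}-P_{aj})$ and summing by parts, we recover the identity of [11, 12]:

$$\mathcal I'(\tau)=\sum_{a,j}p_aP_{aj}\ln\frac{p_a}{\eta_j}=-H(p)-\sum_jf_j\eta_j\ln\eta_j .$$

For $x\in[0,1]$ we have $x\ln x=x-1+\int_0^1(s-x)_+\,ds/s$. Also, $\sum_jf_j=\alpha$ and $\sum_jf_j\eta_j=\sum_rc_r=1$. It follows that

$$H(c(\tau))-H(p)-\mathcal I'(\tau)=\int_0^1\Delta(\tau,s)\frac{ds}s,\qquad\Delta(\tau,s)=\sum_jf_j(\eta_j-s)_+-\sum_r(c_r-s)_+ .$$

By (A.1), it suffices to prove

$$\int_0^\infty\!\!\int_0^1\Delta(\tau,s)_+\,\frac{ds}s\,d\tau\le C\sigma(p)\sqrt{\ln\alpha}. \tag{A.2}$$

If $s\le\eta_0$, the first sum in $\Delta$ equals $1-\alpha s$, so $\Delta\le0$. If $s\ge\sup_j\eta_j$, that sum vanishes, and again $\Delta\le0$. We may therefore assume that $\eta_j<s\le\eta_{j+1}$ for some $j$.

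Let $M=\#\{a:n_a>j\}$ and $V_j=\operatorname{Var}M$. The first sum in $\Delta$ is then $E\sum_{r\le M}(p_{A_r}-s)$. The second is at least $E\sum_{r\le k}(p_{A_r}-s)$, for any fixed $k$. Hence

$$\Delta\le E\Big[\sum_{k<r\le M}(p_{A_r}-s)_++\sum_{M<r\le k}(s-p_{A_r})_+\Big]. \tag{A.3}$$

**The choice of $k$.** Put $h=4\sqrt{(\ln\alpha)/\tau}$, and call position $r$ *displaced* if $|\sqrt{p_{A_r}}-\sqrt{p_r}|>h$. Let

$$k_0=\#\{r:\sqrt{p_r}>\sqrt s+h\},\qquad k_1=\#\{r:\sqrt{p_r}\ge\sqrt s-h\}.$$

We take $k\in[k_0,k_1]$. Let $\tilde M$ be $M$ truncated to this interval, so that $\operatorname{Var}\tilde M\le V_j$.

Consider the positions that are not displaced. In the first sum of (A.3), such a position contributes at most $W_+=4h\sqrt s+4h^2$, and contributes nothing if $r>k_1$. In the second, it contributes at most $W_-=\min\{s,4h\sqrt s\}$, and nothing if $r\le k_0$. With $z=k-E\tilde M$, their total expected contribution is at most

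$$W_+E(\tilde M-k)_++W_-E(k-\tilde M)_+\le\frac{W_++W_-}2\sqrt{V_j+z^2}-\frac{W_+-W_-}2\,z .$$

The minimum of the right side over real $z$ is $\sqrt{W_+W_-V_j}$; this is Scarf's bound [13]. The left side is convex and piecewise linear in $k$, and attains its minimum at a value of $\tilde M$. We choose this integer as $k$. Since $W_+W_-\le20h^2s$, the contribution is at most $h\sqrt{20sV_j}$.

Integrating over $s$ and $\tau$, we find that these positions contribute to (A.2) at most $C\sqrt{\ln\alpha}\cdot\Sigma$, where

$$\Sigma=\sum_{j\ge0}\int_0^\infty\sqrt{V_j}\,\big(\sqrt{\eta_{j+1}}-\sqrt{\eta_j}\big)\frac{d\tau}{\sqrt\tau}. \tag{A.4}$$

**Displaced positions.** Let $Z=\max_a|\sqrt{n_a}-\sqrt{\tau p_a}|$. The Poisson Chernoff bound and the inequality $\phi(x,y)\ge(\sqrt x-\sqrt y)^2$ give $P(Z\ge z)\le2\alpha e^{-z^2}$. Sorting does not increase distances in the maximum norm, so $|\sqrt{n_{A_r}}-\sqrt{\tau p_r}|\le Z$. Thus, with $\delta=|\sqrt{p_a}-\sqrt{p_r}|$,

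$$P(A_r=a)\le2\alpha e^{-\tau\delta^2/4}. \tag{A.5}$$

Suppose that $A_r=a$ and $\delta>h$, that is, $\tau\delta^2>16\ln\alpha$. Because $k_0\le k\le k_1$, position $r$ contributes to (A.3) only when $|\sqrt s-\sqrt{p_a}|\le\delta+h\le2\delta$. Its contribution is then at most $|p_a-s|$, which we integrate against $ds/s$.

The range $s\ge p_a/4$ gives at most $24\delta^2$. The range $\eta_0<s<p_a/4$ matters only if $p_a\le16\delta^2$. Since $\eta_0\ge p_ae^{-p_a\tau}/\alpha$, it gives at most $p_a(\ln\alpha+p_a\tau)$. The total is at most $C\tau\delta^4$. By (A.5) and the substitution $x=\tau\delta^2$, all pairs $(a,r)$ together contribute to (A.2) at most

$$C\alpha^3\int_{16\ln\alpha}^\infty xe^{-x/4}\,dx\le C .$$

**The telescoping identity.** It remains to show that $\Sigma\le C\sigma(p)$. We first prove that a Poisson variable $N$ of any mean $\theta>0$ satisfies

$$P(N\le j)\,P(N>j)\le2\sqrt{j+1}\,P(N=j+1). \tag{A.6}$$

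Let $G$ be a gamma variable of shape $j+1$, and put $u=P(G>\theta)=P(N\le j)$. The covariance of $G$ and $\mathbf 1\{G>\theta\}$ is $(j+1)P(N=j+1)$. It also equals

$$u(1-u)\big(E[G-\theta\mid G>\theta]+E[\theta-G\mid G\le\theta]\big).$$

The density of $G$ is at most $(j+1)^{-1/2}$. The two conditional means are therefore at least $u\sqrt{j+1}/2$ and $(1-u)\sqrt{j+1}/2$, respectively. This proves (A.6). Summing over the independent counts gives $V_j\le2\sqrt{j+1}\,f_{j+1}$.

Now define $B_0=0$ and

$$B_j=\int_0^\infty\tau^{j/2-1}\sqrt{F_j}\,d\tau,\qquad j\ge1 .$$

Since $F_j'=-F_{j+1}$, integration by parts gives $jB_j=\int_0^\infty\tau^{j/2}\sqrt{F_{j+1}\eta_j}\,d\tau$ for $j\ge1$. Directly from the definition, $B_{j+2}=\int_0^\infty\tau^{j/2}\sqrt{F_{j+1}\eta_{j+1}}\,d\tau$. Subtracting,

$$\int_0^\infty\sqrt{f_{j+1}}\,\big(\sqrt{\eta_{j+1}}-\sqrt{\eta_j}\big)\frac{d\tau}{\sqrt\tau}=\frac{B_{j+2}-jB_j}{\sqrt{(j+1)!}} . \tag{A.7}$$

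For $j=0$, (A.7) holds with $\le$ in place of equality.

Let $g_j=2^{j/2}\Gamma(j/2)$, so that $g_{j+2}=jg_j$. Put $\rho_j=B_j/g_j$ for $j\ge1$, and $\rho_0=0$. Grouping equal probabilities in $F_j$ and using subadditivity of the square root gives $\rho_j\le\sigma(p)$. The numerator in (A.7) is $g_{j+2}(\rho_{j+2}-\rho_j)$, and it is non-negative. By the duplication formula and the log-convexity of $\Gamma$,

$$\frac{\sqrt{j+1}\;g_{j+2}^2}{(j+1)!}=2\sqrt{\pi(j+1)}\;\frac{\Gamma(j/2+1)}{\Gamma(j/2+3/2)}\le2\sqrt{2\pi}.$$

Substituting in (A.4), we obtain

$$\Sigma\le2(2\pi)^{1/4}\sum_{j\ge0}(\rho_{j+2}-\rho_j)\le4(2\pi)^{1/4}\sigma(p).$$

This proves (A.2), and with it the lemma. □
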